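\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Online Recovery Guarantees for OMP\\ from a Single Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal Matching Pursuit (OMP) can recover a $K$-sparse signal even after selecting wrong indices. Karahanoglu and Erdogan proved that a run which has collected $n_c$ correct and $n_f$ false indices ends in exact recovery after $K+n_f$ iterations if the restricted isometry constant satisfies $\delta_{K+n_f+1}<1/(\sqrt{K-n_c}+1)$. We give a simpler proof, based on the angle between the estimation error and the vector of correlations. A false selection forces the sine of this angle to be at least $1/\sqrt{K-n_c+1}$, while restricted isometry keeps it at most $\delta_{K+n_f+1}$. This one comparison proves the theorem. It also gives, with no further calculation, the sharp versions due to Mo and to Ge and Chen.
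\end{abstract}

\section{Introduction}

In sparse recovery, a signal $\bx\in\mathbb{R}^N$ with $K$ nonzero entries has to be determined from the observations
\begin{equation}
\by=\bP\bx, \nonumber
\end{equation}
where $\bP\in\mathbb{R}^{M\times N}$ is known and typically $K<M<N$. Orthogonal Matching Pursuit (OMP) \cite{Pati} builds a support estimate greedily. It adds the column of $\bP$ that is most correlated with the current residue, refits $\by$ by least squares, and repeats. A wrong choice need not be fatal, since the fit can assign it the coefficient zero once all correct indices have been found.

\subsection{Restricted Isometry Property}

The guarantees considered here are expressed through the restricted isometry property (RIP) of Cand\`es and Tao \cite{CandesTao}.

\begin{definition}[Restricted Isometry Constant]
The restricted isometry constant (RIC) $\delta_s$ of $\bP$ is the least $\delta\geq0$ such that
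\begin{equation}
(1-\delta)\|\bv\|_2^2\leq\|\bP\bv\|_2^2\leq(1+\delta)\|\bv\|_2^2 \nonumber
\end{equation}
whenever $\bv$ has at most $s$ nonzero entries.
\end{definition}

\subsection{Developments in the Theoretical Analysis of OMP}

Davenport and Wakin \cite{DW} showed that $\delta_{K+1}<1/(3\sqrt K)$ suffices for recovery in $K$ iterations. The bound was raised to $1/(\sqrt K+1)$ by Wang and Shim \cite{WangShim} and by Mo and Shen \cite{MoShen}, and to $(\sqrt{4K+1}-1)/(2K)$ by Chang and Wu \cite{ChangWu}. Mo \cite{Mo} reached the sharp value $1/\sqrt{K+1}$, and Wen \emph{et al.} \cite{Wen} carried his method over to noisy observations.

A bound independent of $K$ is possible if the number of iterations and the order of the RIC are large multiples of $K$ \cite{Zhang}. Karahanoglu and Erdogan instead gave an \emph{online} condition, which depends on the state that a run has reached. Their main result is the following.

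\begin{theorem}[Theorems 2 and 3 in \cite{KE}]
\label{Thm:KE}
Suppose that the support estimate of OMP holds $n_c$ correct and $n_f$ false indices at some stage, and that
\begin{equation}
\label{Eq:KE}
\delta_{K+n_f+1}<\frac{1}{\sqrt{K-n_c}+1}.
\end{equation}
Then every later iteration selects a new correct index, and $\bx$ is recovered exactly after $K+n_f$ iterations in all.
\end{theorem}

Herzet \emph{et al.} \cite{Herzet} studied this situation as recovery with partial support information. In that setting, Ge and Chen \cite{GeChen} used Mo's method to relax (\ref{Eq:KE}) to
\begin{equation}
\label{Eq:Sharp}
\delta_{K+n_f+1}<\frac{1}{\sqrt{K-n_c+1}},
\end{equation}
and showed that this bound is sharp when the initial support estimate is arbitrary. Since $\sqrt{m+1}\leq\sqrt m+1$ for $m\geq0$, condition (\ref{Eq:KE}) implies (\ref{Eq:Sharp}).

\subsection{Our Contributions}

We prove Theorem~\ref{Thm:KE} under the weaker hypothesis (\ref{Eq:Sharp}). The statement is thus known, and our contribution is the proof, whose core is the single line (\ref{Eq:Chain}). We know of two earlier routes to the theorem.

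The proof in \cite{KE} bounds the best correct correlation from below with one RIP lemma. It bounds a false correlation from above with a second lemma, on disjoint supports, and joins the two by monotonicity of the RIC. This route is elementary, but it loses in the constant, because the two estimates cannot be tight together.

The proof in \cite{GeChen}, like those in \cite{Mo,Wen}, avoids the loss by introducing the parameter $(\sqrt{m+1}-1)/\sqrt m$, where $m$ is the number of missing indices. It builds two test vectors from this parameter, establishes an identity for the difference of the squared norms of their images, applies RIP to each, and simplifies the resulting expression.

Our argument never estimates a correct correlation from below. It applies RIP once, to one vector, and needs no lemma on disjoint supports, no parameter and no algebraic identity. It also explains the constant: $K-n_c+1$ counts the missing indices together with the one false index that competes with them.

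The ingredients are old. Writing the residue as the image of a sparse vector and counting its nonzero correlations are steps taken from \cite{KE}. The bound $\sin\theta\leq\delta$ contained in (\ref{Eq:Chain}) is a form of the Kantorovich inequality, familiar from Gustafson's operator angle \cite{Gustafson}; we prove it where it is used. Angles also appear in the OMP analysis of Chang and Wu \cite{ChangWu}, who measure them between the residue and a column, in the space of observations. The step that we have not seen elsewhere is to take the angle in the space of coefficients, and to include the false index in the count.

\subsection{Notation}

We write $T$ for the support of $\bx$, so that $|T|=K$, and $\phi_i$ for the $i$th column of $\bP$. The columns need not be normalized. For an index set $U$, $\bP_U$ and $\bv_U$ keep the columns and entries indexed by $U$, with their original labels. The transpose of $\bP$ is $\bP^*$.

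OMP starts from $T^0=\emptyset$. Given $T^l$, it takes $\tilde\bx^l$ to minimize $\|\by-\bP\bv\|_2$ over all $\bv$ supported in $T^l$, and forms the residue $\br^l=\by-\bP\tilde\bx^l$. It stops if $\br^l=\mathbf0$. Otherwise it selects an index $t_{l+1}$ that maximizes $|\langle\phi_i,\br^l\rangle|$, with ties broken arbitrarily, and sets $T^{l+1}=T^l\cup\{t_{l+1}\}$. This is the variant called OMP$_e$ in \cite{KE}, with tolerance zero as the observations are exact. Finally, $n_c=|T^l\cap T|$ and $n_f=|T^l-T|$.

\section{Theoretical Analysis}

\subsection{Preliminaries}

We need two standard consequences of the definitions. First, the least squares fit gives
\begin{equation}
\label{Eq:Orth}
\langle\phi_i,\br^l\rangle=0\quad\text{for } i\in T^l.
\end{equation}
A nonzero residue is a combination of the columns of $\bP$, so it is not orthogonal to all of them. The selected index therefore has a nonzero correlation, and is new by (\ref{Eq:Orth}). In particular, $|T^l|=l$.

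Second, if $|U|\leq s$, the definition of $\delta_s$ places the eigenvalues of the symmetric matrix $\bP_U^*\bP_U$ within $\delta_s$ of $1$. Hence
\begin{equation}
\label{Eq:RIP}
\|\bz-\bP_U^*\bP_U\bz\|_2\leq\delta_s\|\bz\|_2\quad\text{for all }\bz.
\end{equation}

\subsection{Success of a Single Iteration}

\begin{theorem}
\label{Thm:Step}
If $\br^l\neq\mathbf0$ and (\ref{Eq:Sharp}) holds, then $t_{l+1}\in T-T^l$.
\end{theorem}

\begin{IEEEproof}
We know that $j=t_{l+1}$ is not in $T^l$. Suppose that it is not in $T$ either. On the set $U=T\cup T^l\cup\{j\}$, which has $K+n_f+1$ elements, consider the error and the correlations
\begin{equation}
\bz=(\bx-\tilde\bx^l)_U,\qquad \bc=\bP_U^*\br^l=\bP_U^*\bP_U\bz. \nonumber
\end{equation}
Here $z_j=0$ and $c_j\neq0$. Thus $\bc$ is nonzero, and so is $\bz$. If $\theta$ is the angle between them, then
\begin{equation}
\label{Eq:Chain}
\frac{1}{\sqrt{K-n_c+1}}
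\overset{\text{(a)}}{\leq}\frac{|c_j|}{\|\bc\|_2}
\overset{\text{(b)}}{\leq}\sin\theta
\overset{\text{(c)}}{\leq}\frac{\|\bz-\bc\|_2}{\|\bz\|_2},
\end{equation}
for the following reasons.
\begin{enumerate}
\item[(a)] By (\ref{Eq:Orth}), $\bc$ has at most $K-n_c+1$ nonzero entries, and $c_j$ is largest in magnitude.
\item[(b)] $\|\bc\|_2\sin\theta$ is the distance from $\bc$ to the line $\mathbb{R}\bz$, and every point of that line has $j$th entry zero.
\item[(c)] $\|\bz\|_2\sin\theta$ is the distance from $\bz$ to the line $\mathbb{R}\bc$, and that line contains $\bc$.
\end{enumerate}
By (\ref{Eq:RIP}), the last term of (\ref{Eq:Chain}) is at most $\delta_{K+n_f+1}$. This contradicts (\ref{Eq:Sharp}).
\end{IEEEproof}

\subsection{Online Recovery Guarantees}

It remains to repeat the successful step.

\begin{theorem}
\label{Thm:Online}
If (\ref{Eq:Sharp}) holds after iteration $l$, then all later selections are correct, and OMP stops after exactly $K+n_f$ iterations with output $\bx$.
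\end{theorem}

\begin{IEEEproof}
A correct selection raises $n_c$ and leaves $n_f$ unchanged, so it preserves (\ref{Eq:Sharp}). By Theorem~\ref{Thm:Step}, OMP therefore adds new elements of $T$ until it stops. It does so at some iteration $k$ with $\br^k=\mathbf0$ and $T^l\subseteq T^k\subseteq T\cup T^l$. The vector $\bx-\tilde\bx^k$ has at most $K+n_f$ nonzero entries and is mapped to zero by $\bP$. Since $\delta_{K+n_f+1}<1$, it follows that $\tilde\bx^k=\bx$. Hence $T^k=T\cup T^l$ and $k=K+n_f$.
\end{IEEEproof}

As (\ref{Eq:KE}) implies (\ref{Eq:Sharp}), the proof of Theorem~\ref{Thm:KE} is complete.

\begin{remark}
The case $l=0$ is Mo's $K$-step guarantee \cite[Theorem III.1]{Mo}. Moreover, the origin of $T^l$ was used only to count iterations. The same proof therefore shows that OMP, started from any index set satisfying (\ref{Eq:Sharp}), recovers $\bx$ in $K-n_c$ further iterations. This is \cite[Theorem 3.1]{GeChen}.
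\end{remark}

\subsection{On the Scope of the Online Guarantees}

Theorem 4 of \cite{KE} complements the main result by arguing that the online condition may hold when the $K$-step condition fails. It assumes $K\geq25$, $1\leq n_f<\lceil K/2\rceil$ and $K>n_c\geq(8K+4\sqrt K-4)/9$, and compares RICs of different orders. Both the failure of the $K$-step condition and the iteration count can be read off directly.

\begin{corollary}
\label{Cor:Scope}
Suppose that a run satisfies (\ref{Eq:Sharp}) at a stage with $1\leq n_f<\lceil K/2\rceil$. Then it recovers $\bx$ in fewer than $\frac32K$ iterations, although
\begin{equation}
\delta_{K+1}\geq\frac{1}{\sqrt{K+1}}>\frac{1}{\sqrt K+1}. \nonumber
\end{equation}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{Thm:Online} gives recovery in $K+n_f<\frac32K$ iterations. If $\delta_{K+1}<1/\sqrt{K+1}$, the same theorem at $l=0$ would exclude every false selection, contrary to $n_f\geq1$.
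\end{IEEEproof}

To see that such runs exist, we insert a free parameter $0<\delta<1$ into Mo's example \cite[Theorem III.2]{Mo}. Let all entries of $\bu\in\mathbb{R}^K$ equal $1/\sqrt K$, and put
\begin{equation}
\bP=\begin{bmatrix}\sqrt{1-\delta^2}\,\mathbf{I}_K&\delta\bu\\ \mathbf0&1\end{bmatrix},
\qquad
\bx=\begin{bmatrix}\bu\\0\end{bmatrix}. \nonumber
\end{equation}
On the plane spanned by $\bx$ and the last coordinate vector, $\bP^*\bP-\mathbf I$ acts as
\begin{equation}
\delta\begin{bmatrix}-\delta&\sqrt{1-\delta^2}\\ \sqrt{1-\delta^2}&\delta\end{bmatrix}, \nonumber
\end{equation}
which has eigenvalues $\pm\delta$. On the orthogonal complement it is multiplication by $-\delta^2$. Thus $\delta_{K+1}=\delta_{K+2}=\delta$.

The initial correlations are $(1-\delta^2)/\sqrt K$ at each correct index and $\delta\sqrt{1-\delta^2}$ at the false one. They tie at $\delta=1/\sqrt{K+1}$, and for larger $\delta$ the false index is selected first. The columns are independent, so the run then passes through $n_f=1$ and every $n_c=0,\dots,K$. Some such $\delta$ satisfies even the original condition (\ref{Eq:KE}) as soon as $\sqrt{K-n_c}+1<\sqrt{K+1}$, that is,
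\begin{equation}
n_c>2\sqrt{K+1}-2. \nonumber
\end{equation}
For $K=25$ this means $n_c\geq9$, whereas the range in \cite{KE} requires $n_c=24$.

For an example with $M<N$, append a diagonal block of size $(n-1)\times n$ whose rows are orthonormal and orthogonal to the all-ones vector. Its RIC of order $s\leq n$ is $s/n$, and its columns are orthogonal to every residue. For $n\geq(K+2)/\delta$, neither the run nor $\delta_{K+1}$ and $\delta_{K+2}$ change.

\section{Conclusion}

The online guarantee of Karahanoglu and Erdogan reduces to two bounds on one angle. A false selection requires the correlation vector to turn away from the error by an amount fixed by the number of missing indices, and the RIC limits how far it can turn. This proves the guarantee in its sharp form, with the sharp $K$-step guarantee as a special case. As in \cite{KE}, the result is conditional on the run reaching a suitable pair $(n_c,n_f)$. We have not addressed which matrices ensure that every run does so.

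\end{document}
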